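\documentclass[journal,letterpaper,twocolumn]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\DeclareRobustCommand{\stirling}{\genfrac\{\}{0pt}{}}

\begin{document}
\title{A Short Derivation of the Asymptotic Capacity of Multi-Layer Resistive Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A resistive crossbar memory can be read only up to sneak paths: in the ideal
model, measurements reveal which wires are connected, but not how. Rumsey,
Draper, and Kschischang showed that a device with a fixed number of wire layers
of comparable sizes, and $N$ wires in all, stores $(1+o(1))N\log_2N$ bits. Their
proof estimates a nested sum of Stirling numbers. In this paper, the theorem is
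obtained from two direct counts, in each of which every wire selects at most one
wire that crosses it. No exact enumeration, Stirling number, or factorial
estimate is needed. For a fixed number of layers, the same two counts give the
leading term of the capacity at all aspect ratios. They also yield an encoding
scheme that is read with one measurement per bit and achieves capacity
asymptotically when every layer grows.
\end{abstract}

\begin{IEEEkeywords}
Resistive memories, sneak paths, storage capacity, spanning forests, enumeration.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{n} $\ell$-layer resistive memory is a stack of $\ell+1$ layers
of parallel wires, of sizes $n_0,\dots,n_\ell$. Every wire crosses all wires in
the adjacent layers, and each crossing holds a cell that is programmed to high or
low resistance. A chain of low-resistance cells can bypass a high-resistance cell
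and hide its state. Because of these ``sneak paths,'' the capacity of the device
is $\log T_\ell(n_0,\dots,n_\ell)$ bits, where $T_\ell$ counts the states that
measurements can tell apart.\footnote{Logarithms are taken to base 2.}

For $\ell=1$, Sotiriadis~\cite{sotiriadis} found this number and its asymptotic
behavior; see also Ju and Seo~\cite{ju}. Rumsey, Draper, and
Kschischang~\cite{rdk} treated general $\ell$. Their capacity theorem
\cite[Thms.~16 and~17]{rdk} states that, for fixed $\ell$,
\begin{equation}\label{eq:goal}
\log T_\ell(n_0,\dots,n_\ell)=(1+o(1))\sum_{i=0}^{\ell}n_i\log n_i
\end{equation}
when the $n_i$ grow and their ratios tend to positive constants. Their argument
starts from an exact formula for $T_\ell$ as a nested sum of Stirling numbers,
trinomial coefficients, and factorials. It bounds the sum using two inequalities
for Stirling numbers from~\cite{sotiriadis}, estimates the resulting factorials,
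and removes an auxiliary parameter by a second limit. This is carried out for
equal layers and outlined for unequal ones.

We prove~(\ref{eq:goal}) without any of these steps. A state can be described by
letting each wire name its parent in a spanning forest, which gives an upper
bound. Conversely, if a few wires in every layer are set aside as ``hubs,'' and
each other wire names at most one hub, then all the resulting states are
distinguishable. This gives a matching lower bound.

Both ideas have precedents. The upper bound is the known degree bound on the
number of forests in a graph (see, e.g.,~\cite[Prop.~1.1]{bcl}). The closest
precedent for the lower bound is the single-layer encoder of Cassuto, Kvatinsky,
and Yaakobi~\cite{cky}. With $N$ wires in all, it reserves about $N/\log N$
columns, attaches each row to one of them, and makes each other column a copy of
one of them. As observed in~\cite[App.~C]{rdk}, two messages can collide under
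that rule. We take the reserved wires, and their number, from~\cite{cky}, and
combine them with the at-most-one-hot rule used in~\cite{rdk} for very narrow
arrays. Our addition is to reserve wires in \emph{every} layer. Copying is then
unnecessary, collisions cannot occur, and the number of layers causes no
difficulty.

This paper contributes the following, always for fixed $\ell$ and ideal cells.
\begin{enumerate}
\item We give a short, self-contained proof of~(\ref{eq:goal}). It consists of
Lemmas~\ref{lem:components}, \ref{lem:lower}, and~\ref{lem:upper} and
Theorem~\ref{thm:main}.
\item We show that the same lemmas give the leading term of the capacity
whenever the total number of wires grows, at any aspect ratio.
\item We turn the lower bound into an encoding scheme that achieves capacity
asymptotically when all $n_i\to\infty$.
\end{enumerate}

Section~II describes the model. Section~III proves the capacity theorem and its
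extension, and then recovers the exact formula of~\cite{rdk} for completeness.
Section~IV treats devices with extreme aspect ratios, and Section~V gives the
encoding scheme. Section~VI concludes, and the Appendix comments on one
finite-size bound in~\cite{rdk}.

\section{Mathematical Background}

Let $\ell\ge1$, and let $V_0,\dots,V_\ell$ be disjoint sets of wires with
$|V_i|=n_i\ge1$. Two wires \emph{cross} if they lie in consecutive layers. Take
$V_{-1}$ and $V_{\ell+1}$ to be empty, with $n_{-1}=n_{\ell+1}=0$, and put
\[
N:=\sum_{i=0}^{\ell}n_i,\qquad d_i:=n_{i-1}+n_{i+1}.
\]
A wire in $V_i$ crosses $d_i$ wires, and $2\le1+d_i\le N$.

We use the ideal model of~\cite{rdk}, in which high resistances are infinite and
low resistances are zero. Its distinguishable states are the following graphs.

\begin{definition}[Connectedness graph {\cite[Def.~6]{rdk}}]\label{def:graph}
A connectedness graph is a graph on the $N$ wires in which only crossing wires
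may be neighbors, and in which any two wires of the same layer that share a
neighbor have equal neighborhoods.\footnote{In~\cite{rdk} the condition is stated
for $V_1,\dots,V_\ell$. It then holds for $V_0$ too: if $u,u'\in V_0$ share a
neighbor $v$, any other neighbor $w$ of $u$ shares $u$ with $v$, and so is a
neighbor of $u'$.} The number of these graphs is
$T_\ell=T_\ell(n_0,\dots,n_\ell)$.
\end{definition}

Such a graph records only which wires are electrically connected. This fact is
part of the model in~\cite{rdk}; we check it from the definition.

\begin{lemma}\label{lem:components}
In a connectedness graph, two crossing wires are neighbors if and only if they
lie in the same component.
\end{lemma}

\begin{IEEEproof}
Take a shortest path between two crossing wires of one component. Its length is
odd. If the length is at least~3, the path must change direction in the stack,
so it has consecutive vertices $u,v,w$ with $u$ and $w$ in the same layer. One of
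these two, say $w$, is not an endpoint, and the path continues $u,v,w,x$. Since
$u$ and $w$ share $v$, the wire $x$ is a neighbor of $u$, and the path can be
shortened. Hence the length is~1. The converse is immediate.
\end{IEEEproof}

Asymptotics are expressed as in~\cite{sotiriadis,rdk}.

\begin{definition}\label{def:sim}
For sequences with terms greater than 1, the notation $\eta\sim\zeta$ means that
$\log\eta/\log\zeta\to1$.
\end{definition}

\section{Counting Distinguishable States}

\subsection{Capacity Bounds}

We begin with the lower bound.

\begin{lemma}\label{lem:lower}
For any integers $0\le k_i\le n_i$, with $k_{-1}=k_{\ell+1}=0$,
\begin{equation}\label{eq:lower}
T_\ell\ge\prod_{i=0}^{\ell}(1+k_{i-1}+k_{i+1})^{n_i-k_i}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $k_i$ wires of each $V_i$ and call them \emph{hubs}. Join each non-hub either
to one hub that crosses it or to nothing. The product counts these choices, and
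different choices give different edge sets. If two wires share a neighbor, that
neighbor has degree at least 2 and is therefore a hub. The two wires are then
non-hubs, and have no other neighbor. So every choice gives a connectedness graph.
\end{IEEEproof}

The upper bound has the same form.

\begin{lemma}\label{lem:upper}
For all dimensions,
\begin{equation}\label{eq:upper}
T_\ell\le\prod_{i=0}^{\ell}(1+d_i)^{n_i}\le N^N.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose a rooted spanning tree in each component of a connectedness graph. For
each wire, record its parent, or that it is a root. A wire in $V_i$ has $1+d_i$
possible records. The records determine the components, which determine the graph
by Lemma~\ref{lem:components}.
\end{IEEEproof}

\subsection{Capacity Asymptotics}

The capacity theorem now follows from one choice of the~$k_i$.

\begin{theorem}[{\cite[Thms.~16 and~17]{rdk}}]\label{thm:main}
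Fix $\ell$. If every $n_i\to\infty$ and every ratio $n_i/n_j$ tends to a positive
constant, then
\[
T_\ell(n_0,\dots,n_\ell)\sim\prod_{i=0}^{\ell}n_i^{n_i}.
\]
In particular, $T_\ell(n,\dots,n)\sim n^{(\ell+1)n}$.
\end{theorem}

\begin{IEEEproof}
Let $k=\lceil N/\log N\rceil$. Each $n_i/N$ has a positive limit, so eventually
$k\le n_i$ for all $i$. Lemma~\ref{lem:lower} with $k_0=\dots=k_\ell=k$ and
Lemma~\ref{lem:upper} give
\[
k^{N-(\ell+1)k}\le T_\ell\le N^N.
\]
Since $k/N\to0$ and $\log k/\log N\to1$, it follows that $T_\ell\sim N^N$.
Finally, $\log n_i=\log N+O(1)$, so $N^N\sim\prod_in_i^{n_i}$.
\end{IEEEproof}

This completes the proof of~(\ref{eq:goal}). The rest of the paper consists of
extensions and complements.

\subsection{Arbitrary Aspect Ratios}

If a layer is too small to supply $k$ hubs, we can make all of its wires hubs.
This removes the hypotheses on the individual~$n_i$.

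\begin{theorem}\label{thm:all}
Fix $\ell$, and let $F:=\sum_{i=0}^{\ell}n_i\log(1+d_i)$. As $N\to\infty$,
\[
\left(1-O\!\left(\frac{\log\log N}{\log N}\right)\right)F\le\log T_\ell\le F,
\]
where the implied constant depends only on $\ell$.
\end{theorem}

\begin{IEEEproof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, put
$k=\lceil N/(\log N)^2\rceil$, $k_i=\min(n_i,k)$, and
$\theta=\log k/\log N\in[0,1]$. The number $1+k_{i-1}+k_{i+1}$ either equals
$1+d_i$ or exceeds $k=N^\theta$. In both cases it is at least $(1+d_i)^\theta$.
By Lemma~\ref{lem:lower},
\begin{align*}
\log T_\ell&\ge\theta\sum_{i=0}^{\ell}(n_i-k_i)\log(1+d_i)\\
&\ge\theta\bigl(F-(\ell+1)k\log N\bigr).
\end{align*}
The claim follows because $\theta\ge1-2\log\log N/\log N$, while
$k\log N=O(N/\log N)$ and $F\ge N$.
\end{IEEEproof}

For example, the capacity of a single-layer array is
$(1+o(1))[n_0\log(n_1+1)+n_1\log(n_0+1)]$ whenever $n_0+n_1\to\infty$. This
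expression covers the square and narrow arrays that are analyzed separately
in~\cite{rdk}, and all shapes between them.

\subsection{Exact Capacity}

Lemma~\ref{lem:components} also gives the exact count. It identifies
connectedness graphs with partitions of the wires into sets that are connected
under crossing. These are graph compositions in the sense of Knopfmacher and
Mays~\cite{km}. We count them by the generating-function method that
Huq~\cite{huq} applied to complete bipartite graphs, which is the case $\ell=1$;
see also~\cite{ju}.

\begin{theorem}\label{thm:egf}
Allow layers to be empty, and put $y_i=e^{x_i}-1$. Then
$T_\ell(n_0,\dots,n_\ell)$ is the coefficient of $\prod_ix_i^{n_i}/n_i!$ in
\begin{equation}\label{eq:egf}
\exp\Biggl(\sum_{i=0}^{\ell}x_i+\sum_{0\le a<b\le\ell}y_ay_{a+1}\cdots y_b\Biggr).
\end{equation}
\end{theorem}

\begin{IEEEproof}
A component either is a single wire or meets exactly the layers $V_a,\dots,V_b$
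for some $a<b$. Given a partition into sets of these kinds, joining all crossing
pairs within each set produces a connectedness graph with those components. By
Lemma~\ref{lem:components} there is no other. The argument $C$ of the exponential
is the exponential generating function of one such set, so $C^r/r!$ counts the
partitions into $r$ sets. Sum over $r\ge0$.
\end{IEEEproof}

Expanding~(\ref{eq:egf}) recovers the formula of~\cite{rdk}. Its direct proof
there is already short, and we include the expansion only to connect the two
forms. Here $\stirling{n}{k}$ is a Stirling number of the second kind, and a
trinomial coefficient with a negative entry is zero.

\begin{corollary}[{\cite[Thm.~11]{rdk}}]
With $s_0=s_{\ell+1}=0$,
\[
T_\ell=\sum_{s_1,\dots,s_\ell\ge0}\ \prod_{i=0}^{\ell}s_{i+1}!\,M_{n_i}(s_i,s_{i+1}),
\]
where
\[
M_n(s,t):=\sum_{k\ge0}\stirling{n+1}{k+1}\binom{k}{s+t-k,\,k-t,\,k-s}.
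\]
\end{corollary}

\begin{IEEEproof}
Put $z_0=0$ and $z_{i+1}=y_i(1+z_i)$, so that~(\ref{eq:egf}) equals
$\prod_ie^{x_i+y_iz_i}$. The coefficient of $z^sy^k/k!$ in $e^{yz}y^t(1+z)^t$ is
$t!$ times the trinomial coefficient above. The standard identity
$e^x(e^x-1)^k/k!=\sum_n\stirling{n+1}{k+1}x^n/n!$ therefore gives
\[
e^{x_i+y_iz_i}z_{i+1}^{\,t}=\sum_{n,s\ge0}t!\,M_n(s,t)\frac{x_i^n}{n!}z_i^{\,s}.
\]
Apply this for $i=\ell,\dots,0$ with $(s,t)=(s_i,s_{i+1})$, starting from
$s_{\ell+1}=0$. At the last step, $z_0=0$ forces $s_0=0$.
\end{IEEEproof}

\section{Density at Extreme Aspect Ratios}

The density limits of~\cite[Sec.~IV]{rdk} concern devices in which layers of
fixed size alternate with growing layers. Theorem~\ref{thm:all} already gives the
leading term of their capacity. In this regime the lower bound~(\ref{eq:lower})
is asymptotically exact even before logarithms are taken.

\begin{theorem}\label{thm:thin}
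Suppose that each odd-indexed layer has $m$ wires, and that the even-indexed
layers have $h$ wires in total. Let $P:=\prod_{i\text{ odd}}(1+d_i)^m$. Then
\[
1\le\frac{T_\ell}{P}\le1+h^h\left(\frac{h}{h+1}\right)^m.
\]
\end{theorem}

\begin{IEEEproof}
Take the $h$ wires of the even layers as the hubs. Lemma~\ref{lem:lower} gives
$T_\ell\ge P$.

For the upper bound, group the graphs by the partition $\pi$ that their
components induce on the hubs. There are at most $h^h$ groups. A graph is
determined by the neighborhoods of its non-hubs. By Lemma~\ref{lem:components},
the neighborhood of a non-hub in $V_i$ is either empty or the intersection of a
block of $\pi$ with $V_{i-1}\cup V_{i+1}$. This leaves at most $1+d_i$
possibilities, so the partition into singletons accounts for at most $P$ graphs.

If any other $\pi$ occurs, then two hubs are joined by a path in some graph of
its group. The first and third vertices of that path lie in one block, and both
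lie in $V_{j-1}\cup V_{j+1}$ for some odd $j$. Throughout this group, each wire
of $V_j$ thus has at most $d_j$ possible neighborhoods. The group therefore has
at most $P\,(d_j/(1+d_j))^m\le P\,(h/(h+1))^m$ members.
\end{IEEEproof}

Letting $m$ grow gives the two ratio limits of~\cite[Sec.~IV]{rdk}.

\begin{corollary}\label{cor:thin}
For fixed $n$ and fixed even $\ell$, as $m\to\infty$,
\[
\frac{T_1(n,m)}{(n+1)^m}\to1,\qquad
\frac{T_\ell(n,m,n,\dots,m,n)}{(2n+1)^{\ell m/2}}\to1,
\]
and both ratios are always at least 1.
\end{corollary}

In~\cite{rdk}, the second device is assigned area $mn+\frac{\ell}{2}\delta(m+n)$,
where $\delta$ is the area of an isolating diode. Dividing the capacity by this
area recovers the limiting density
$\frac{\ell}{2}\log(2n+1)/(n+\frac{\ell}{2}\delta)$ found there.

\section{Encoding Scheme}

The proof of Lemma~\ref{lem:lower} can be used directly to store data. Fix the
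hubs, and let $b_i=\lfloor\log(1+k_{i-1}+k_{i+1})\rfloor$. For each $i$, number
the hubs in $V_{i-1}\cup V_{i+1}$ consecutively from 1. Each non-hub $v\in V_i$
stores a $b_i$-bit integer $r_v$, as follows.
\begin{enumerate}
\item Begin with every cell at high resistance.
\item For each $v$ with $r_v\ne0$, switch the cell between $v$ and hub number
$r_v$ to low resistance.
\end{enumerate}

Reading uses the one-hot decoding rule of~\cite{rdk}. To obtain bit $j$ of $r_v$,
measure whether $v$ is connected to the set of crossing hubs whose numbers have
bit $j$ equal to 1. No component contains two hubs, so the answer is exactly that
bit.

The scheme stores $\sum_i(n_i-k_i)b_i$ bits, which is within $N$ of the logarithm
of the product in~(\ref{eq:lower}). If $\ell$ is fixed and every $n_i\to\infty$,
then $N=o(F)$. With the hubs chosen as in the proof of Theorem~\ref{thm:all}, the
scheme then achieves capacity asymptotically, whatever the ratios $n_i/n_j$.

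\section{Conclusions and Future Work}

For a fixed number of layers, the leading term of the capacity of an ideal
resistive memory follows from comparing two families of forests. Rooted forests
describe every distinguishable state. Forests of stars with prescribed centers
are all distinguishable, and carry asymptotically as many bits.

The error estimate in Theorem~\ref{thm:all} depends on $\ell$, and we have not
treated stacks whose depth grows with $N$. The hub construction also relies on
ideal cells. Its performance under finite resistances, or under a limit on the
current through a hub, remains to be studied.

\appendices

\section{Comments on an Existing Upper Bound}

For even $\ell$ and $m\ge\log_{1+1/n}(n^3/27)$, an explicit upper bound on
$T_\ell(n,m,\dots,m,n)$ is stated in~\cite[Sec.~IV-D and App.~B]{rdk}. At
$\ell=2$ it reads
\begin{equation}\label{eq:old}
T_2(n,m,n)\le(n+1)^2(2n+1)^{m-1}.
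\end{equation}
We have proved Theorem~\ref{thm:thin} in place of that bound,
because~(\ref{eq:old}) does not hold throughout the stated range.

\begin{example}
Take $n=3$ and $m=1$, so that the condition on $m$ reads $1\ge0$. The middle wire
may be joined to any subset of the other six, so $T_2(3,1,3)=64$. The right side
of~(\ref{eq:old}) is 16.
\end{example}

By Corollary~\ref{cor:thin}, the limiting density that~\cite{rdk} deduces for
these devices is unaffected.

\end{document}
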